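\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{\bf A Short Proof of Asymptotic Normality of the MLE in Random Graph Hidden Markov Models for Percolation in Noisy Dynamic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random graph hidden Markov models (RG-HMMs) describe a network that gains and loses edges in continuous time and is recorded, with errors, at discrete times. Zhu, Shappell, Kramer, Chu and Kolaczyk introduced them to study percolation during epileptic seizures, and deduced asymptotic normality of the maximum likelihood estimator (MLE) from the general theory of hidden Markov models. We give a direct proof from textbook tools. One inequality shows that the likelihood has no zeros in a fixed complex neighborhood of the true parameter. Normality of the score then follows because the likelihood sums to one at complex parameter values too. No filter stability estimate and no central limit theorem is used. We also prove the identifiability and consistency that the theorem requires, over the whole noncompact parameter space and for both the Erd\H{o}s--R\'enyi and product rule processes.
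\end{abstract}

\noindent{\it Keywords: maximum likelihood, identifiability, complex cone, Hellinger affinity}

\section{Introduction}

During an epileptic seizure, functional brain networks can acquire a giant connected component within a short time. Different percolation mechanisms could produce this behavior, and edge deaths and measurement errors make them hard to tell apart \citep{viles}. \citet{zhu} proposed the random graph hidden Markov model (RG-HMM) in order to compare such mechanisms through their maximized likelihoods. Their Theorem 3.1 states that the MLE is asymptotically normal when a stationary network is observed at evenly spaced times.

Their proof checks the six conditions of the theorem of \citet{brr} on general hidden Markov models. That theorem belongs to a line of work which starts with \citet{baum} and includes \citet{dm} and \citet{dmr}. The proofs in this line show that the conditional law of the hidden chain forgets the distant past. They then approximate the score and the observed information by stationary sums, and apply a central limit theorem for dependent variables. Consistency is a further theorem \citep{leroux,dmov}, and it requires identifiability. For the RG-HMM, \citet{zhu} exhibit a symmetry of the likelihood, remove it by restricting the error rates, and assert without proof that there is no other ambiguity.

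In this paper we prove the theorem without that theory. The central step is to evaluate the identity ``the likelihood ratio has mean one'' at an imaginary displacement of the parameter. This gives the limiting characteristic function of the score at once. To justify it, we need only know that the likelihood has no complex zeros near the true parameter, which takes less than forgetting does: an invariant cone suffices, with no contraction estimate. Consistency follows from the submultiplicativity of a Hellinger affinity.

Several ingredients have earlier sources. \citet{hm} extended hidden Markov likelihoods to a uniform complex neighborhood using contraction of the filter. \citet{han}, the closest earlier work in method, combined this extension with forgetting, mixing and Bernstein blocks to obtain limit theorems for the score. Our cone is that of \citet{rugh}. The principle that a quadratic log-likelihood with constant Hessian forces a normal score is Le Cam's \citep{lecam,geyer}. Complex factors of mean one were used to prove normality by \citet{mcleish}, and convergence of analytic functions by \citet{bryc}. The consistency proof combines the covering argument of \citet{wald}, affinities as in \citet{kraft}, and submultiplicative bounds like those of \citet{leroux} and \citet{dmov}. None of the results of these papers is assumed below.

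Section 2 recalls the model, Section 3 states the theorem, and Section 4 discusses the scope of the argument. Complete proofs follow in the Supplement.

\section{Model Definition}

Fix $N\ge2$ vertices and put $n=\binom N2$. For a graph $g$, let $g_e\in\{0,1\}$ indicate whether the pair $e$ is an edge, and let $|g|$ be the number of edges.

\subsection{The Percolation Processes}

A hidden state is a pair $x=(w,g)$, where $w=1$ if the last jump added an edge to the graph and $w=0$ if it deleted one. Jumps occur at rate $\gamma$. The next jump is an addition with probability $p$ if $w=0$ and with probability $1-q$ if $w=1$, and otherwise it is a deletion. At the empty graph an addition is forced, and at the complete graph a deletion is forced.

The \textbf{\textit{Erd\H{o}s--R\'enyi (ER) process}} chooses the affected pair uniformly. The \textbf{\textit{product rule (PR) process}} draws two uniform candidates and computes, for each, the product of the sizes of the components of its endpoints with that edge absent. It adds the candidate with the smaller product, or deletes the one with the larger. We use only two facts about these rules: they involve no parameter, and they are invariant under relabeling of the vertices.

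For $p,q\in(0,1)$ the empty graph can be reached from every state. So there is a single closed class $\X$. It does not depend on $(p,q)$, and it includes the empty and complete graphs. Let $P$ be the transition matrix of the jump chain on $\X$, and $\nu>0$ its stationary distribution. The entries of $P$ are affine in $(p,q)$. By Cramer's rule, those of $\nu$ are rational functions without poles in $(0,1)^2$.

\subsection{The Hidden Markov Model}

Let the observation times have spacing $\Delta$, and put $\tau=\gamma\Delta$. The hidden states $X_t=(W_t,G_t)$ at these times, $t=1,2,\dots$, form a Markov chain with the strictly positive transition matrix
\[
A=e^{\tau(P-I)} .
\]
The observed graph $Y_t$ is obtained from $G_t$ by independent errors: each non-edge is reported as an edge with probability $\alpha$, and each edge is missed with probability $\beta$. The parameter is
\[
\Gamma=(p,q,\gamma,\alpha,\beta)\in\Theta=(0,1)^2\times(0,\infty)\times(0,\tfrac12)^2 .
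\]
For a graph $y$, define the positive matrix $M(y)_{xx'}=A_{xx'}\Pr(Y_t=y\mid X_t=x')$. For a word $\bm y=(y_1,\dots,y_m)$ put $M(\bm y)=M(y_1)\cdots M(y_m)$. The stationary likelihood, and the likelihood given the state $x$ one step before $y_1$, are
\[
f_\Gamma(\bm y)=\nu M(\bm y)\one,\qquad f_\Gamma(\bm y\mid x)=(M(\bm y)\one)_x .
\]

\section{Asymptotic Normality of the MLE for RG-HMM}

Let $\Gamma_0\in\Theta$ be the true parameter, and write $\ell_m(\Gamma)=\log f_\Gamma(Y_{1:m})$.

\begin{theorem}\label{main}
Consider the ER or PR model. Assume (C1) that the observation times are evenly spaced and the hidden chain is stationary. Then
\[
\mathcal L_0=\lim_{m\to\infty}\operatorname{Cov}\big(m^{-1/2}\nabla\ell_m(\Gamma_0)\big)
\]
exists. Assume also (C3) that $\mathcal L_0$ is nonsingular. Then almost surely $\ell_m$ attains its maximum over $\Theta$ for all large $m$. Any choice $\hat\Gamma$ of maximizer converges almost surely to $\Gamma_0$, and
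\[
m^{1/2}(\hat\Gamma-\Gamma_0)\xrightarrow{d}N(0,\mathcal L_0^{-1}).
\]
The same conclusions hold for maximizers of $f_\Gamma(Y_{1:m}\mid x)$, where $x\in\X$ is arbitrary and may depend on the data.
\end{theorem}

The labels (C1) and (C3) are those of \citet{zhu}. Their condition (C2), that $\nu$ be twice continuously differentiable, holds automatically by Section 2.1. The last sentence of the theorem covers estimation conditional on an initial state.

Sections S1 and S2 of the Supplement prove identifiability and consistency. Sections S3 and S4 replace the theorem of \citet{brr}, and can be read first.

\section{Discussion}

The normality argument applies to any hidden Markov model with finitely many states and symbols whose transition and emission probabilities are positive and analytic in the parameter. Analyticity and the finite alphabet are what make it short, and it does not recover the theorem of \citet{brr} for general emission densities.

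The longest part of the proof is identifiability, which general theorems take as a hypothesis. It needs care because sampling can hide oscillations of a continuous-time chain. Moreover, $\Theta$ is not compact, so we must also rule out limiting models, such as those with $\gamma\to\infty$ or $p=q=0$. As in \citet{zhu}, nonsingularity of $\mathcal L_0$ remains an assumption, and the theorem concerns the exact MLE and not its Monte Carlo approximation.

\section*{Supplementary Materials}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

A subscript $0$ on a parameter, matrix or expectation refers to $\Gamma_0$. From probability we use the strong law for finite Markov chains, L\'evy's continuity theorem and Slutsky's lemma. From complex analysis we use Cauchy's estimates and Vitali's theorem in the following form. Let a sequence of holomorphic functions be uniformly bounded on an open ball of $\mathbb C^5$ with real center, and let it converge on a dense set of the real points. Then it converges locally uniformly, together with all derivatives, and the limit is determined by its values on that set.

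\section{Model Identifiability}

Every jump reverses the parity $\chi(x)=(-1)^{|g|}$. Hence $P\chi=-\chi$, and
\begin{equation}\label{parity}
A\chi=z\chi,\qquad z=e^{-2\tau}.
\end{equation}
Identify $\Gamma\in\Theta$ with $\omega=(p,q,z,\alpha,\beta,A)$, and let $\Omega$ be the closure of the set of these points. It is compact. Each $\omega\in\Omega$ defines a hidden Markov model on $\X$ with $A\chi=z\chi$. If $z>0$, then $A=e^{\tau(P-I)}$ with $\tau=-\frac12\log z$, so $A$ is invertible.

\begin{lemma}\label{ident}
Let $N\ge3$ and $\omega\in\Omega$, and start the hidden chain from any law $\nu$ with $\nu A=\nu$. If $(Y_t)$ has the same law as in the true stationary model, then $\omega=\omega_0$.
\end{lemma}

\begin{proof}
By the Cayley--Hamilton theorem,
\begin{equation}\label{CH}
I\in\operatorname{span}(T,T^2,\dots)\quad\text{for every invertible matrix }T.
\end{equation}
This lets us extend identities from positive time lags to lag zero.

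\emph{Step 1: $z>0$.} Put $F(y)=\prod_e(1+\alpha-\beta-2y_e)$. Under $\omega$ we have $E[F(Y_t)\mid X_t]=(1-\alpha-\beta)^n\chi(X_t)$. So if $z=0$, then $E[F(Y_1)F(Y_{1+t})]=0$ for all $t\ge1$. In the true model this reads
\[
\sum_x\nu_0(x)\bar F(x)(A_0^t\bar F)(x)=0,\qquad \bar F(x)=E_0[F(Y_1)\mid X_1=x].
\]
By \eqref{CH} it also holds for $t=0$, so $\bar F=0$. But the values of $\bar F$ at the empty and complete graphs are the $n$th powers of two numbers that differ by $2(1-\alpha_0-\beta_0)\ne0$. Hence $z>0$.

\emph{Step 2: the error rates.} Fix a pair $e$. Let $\zeta(x)\in\{\alpha,1-\beta\}$ be the probability that $e$ is reported as an edge in state $x$, and put $D=\operatorname{diag}(\zeta)$. For $s_1,\dots,s_j\ge1$, the number $\nu DA^{s_1}D\cdots A^{s_j}D\one$ is the probability that $e$ is reported at $j+1$ given times. It is therefore the same in both models. By \eqref{CH} for $T=A\oplus A_0$, so is $\nu D^{j+1}\one$. Thus $\zeta(X_1)$ has the same moments, and hence the same law, in both models. In the true model its atoms are $\alpha_0<\frac12<1-\beta_0$. Since $\alpha\le\frac12\le1-\beta$, we get $\alpha=\alpha_0$ and $\beta=\beta_0$.

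\emph{Step 3: the jump rate.} The $2\times2$ matrix of error probabilities is invertible, and so are its tensor powers. Hence $(G_t)$ has the same law in both models. By \eqref{parity}, $z=E(-1)^{|G_1|+|G_2|}$, so $\tau=\tau_0\in(0,\infty)$. Now $A$ and $P$ have the same closed classes, and the same unique stationary law on each. Therefore $\nu P=\nu$.

\emph{Step 4: the birth and death rates.} Let $k_0,k_1,\dots$ be the edge counts along the stationary jump chain. Put $u_k=\Pr(k_0=k-1,\,k_1=k)$, so that $u_0=u_{n+1}=0$. By stationarity the reverse step also has probability $u_k$, and so $\Pr(k_0=k)=u_k+u_{k+1}$. It follows that $u_1,\dots,u_n$ are the same in both models, and hence positive. They define a birth and death chain on $\{0,\dots,n\}$, common to both models, with
\[
S(k,k+1)=\frac{u_{k+1}}{u_k+u_{k+1}},\qquad S(k,k-1)=\frac{u_k}{u_k+u_{k+1}}.
\]
This is the law of $k_1$ given $k_0$. For $0<k<n$, stationarity also gives $u_{k+1}=(1-q)u_k+pu_{k+1}$. With $\kappa=1-p-q$, this says
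\begin{equation}\label{pq}
1-q=(1+\kappa)S(k,k+1),\qquad 1-p=(1+\kappa)S(k,k-1).
\end{equation}
So it suffices to prove $\kappa=\kappa_0$. For any function $\psi$ and any $j\ge1$,
\begin{equation}\label{rec}
E[\psi(k_{j+1})\mid k_0,\dots,k_j]=(1+\kappa)(S\psi)(k_j)-\kappa\psi(k_{j-1}).
\end{equation}
For $0<k_j<n$ this follows from \eqref{pq}, and at the two endpoints both sides equal $\psi(k_{j-1})$.

Being an irreducible birth and death chain, $S$ has $n+1\ge4$ distinct real eigenvalues. Take any eigenvalue $\mu\notin\{0,\pm1\}$ and a real eigenfunction $\psi$ with $E\psi(k_0)^2=1$, and set
\[
\varphi(s)=\sum_{j\ge0}E[\psi(k_0)\psi(k_j)]\,\frac{s^j}{j!}.
\]
The values $\varphi(\tau t)=e^{\tau t}E[\psi(|G_1|)\psi(|G_{1+t}|)]$, $t=0,1,\dots$, are the same in both models. By \eqref{rec}, $\varphi''=(1+\kappa)\mu\varphi'-\kappa\varphi$, with $\varphi(0)=1$ and $\varphi'(0)=\mu$. (Second-order equations of this kind are classical for persistent random walks; see \citealp{goldstein}.) Put $a=(1+\kappa)\mu/2$ and $b^2=a^2-\kappa$, and read $\sinh(bs)/b$ as $s$ if $b=0$. Then
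\begin{align*}
\varphi(s)&=e^{as}\Big(\cosh bs+(\mu-a)\frac{\sinh bs}{b}\Big),\\
H(s):=\varphi(s)^2-\varphi(s-\tau)\varphi(s+\tau)&=\kappa(1-\mu^2)\Big(\frac{\sinh b\tau}{b}\Big)^2e^{2as}.
\end{align*}
If $H(\tau)\ne0$, then $H(2\tau)/H(\tau)=e^{2a\tau}$ determines $\kappa$. If $H(\tau)=0$, then each of the two models falls into one of two cases:
\begin{itemize}
\item $\kappa=0$, and $\varphi(\tau)=e^{\mu\tau}$;
\item $\kappa\ne0$ and $\sinh(b\tau)/b=0$, and $|\varphi(\tau)|=e^{(1+\kappa)\mu\tau/2}$.
\end{itemize}
Compare the values of $|\varphi(\tau)|$, recalling that $\kappa_0<1$. We obtain $\kappa=\kappa_0$, unless $\kappa=1$, $\kappa_0=0$, and $\tau\sqrt{1-\mu^2}\in\pi\mathbb Z$ for every eigenvalue $\mu\notin\{0,\pm1\}$.

\emph{Step 5: the exceptional case is impossible.} In that case $p=q=0$. By \eqref{pq}, $p_0=q_0=\frac12$ and $S$ is the reflecting simple random walk, whose eigenvalues are $\cos(j\pi/n)$. Since $n=\binom N2\ne4$, we may take $j=1$ and $j=2$. Then $2\cos(\pi/n)=\sin(2\pi/n)/\sin(\pi/n)$ is rational. It is also an algebraic integer in $[1,2)$, so it equals $1$, and $n=N=3$.

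On three vertices, symmetry makes every choice of edge uniform. Take distinct pairs $e,e'$ and let $d(x)=g_e-g_{e'}$. The relabeling that exchanges $e$ and $e'$ negates $d$ and fixes every state where $d=0$. So all $P^jd$ vanish at such states. For $p_0=q_0=\frac12$, a nonzero value of $d$ survives a jump with probability $\frac14$ and otherwise becomes $0$. Thus $P_0d=d/4$. For $p=q=0$, the chain reaches the empty or complete graph within two jumps, so $P^2d=0$. Consequently $E[d(X_1)d(X_{1+t})]$ is a positive multiple of $e^{-3\tau t/4}$ in the true model, and is $e^{-\tau t}$ times an affine function of $t$ in the other. These cannot agree for all $t$.
\end{proof}

\section{Consistency}

\begin{lemma}\label{cons}
Let $N\ge3$ and $\varepsilon>0$. Almost surely,
\[
R_m:=\sup_{\Gamma\in\Theta,\ |\Gamma-\Gamma_0|\ge\varepsilon}\ \max_{x\in\X}\ \frac{f_\Gamma(Y_{1:m}\mid x)}{f_{\Gamma_0}(Y_{1:m})}\longrightarrow0 .
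\]
\end{lemma}

\begin{proof}
Let $\|\cdot\|$ be the maximum row sum norm, so that $\|M_\omega(\bm y)\|=\max_xf_\omega(\bm y\mid x)$. For $U\subset\Omega$ define
\[
\rho_m(U)=\sum_{\bm y\text{ of length }m}\Big(\|M_{\omega_0}(\bm y)\|\,\sup_{\omega\in U}\|M_\omega(\bm y)\|\Big)^{1/2}.
\]
The norm is submultiplicative, so $\rho_{k+l}(U)\le\rho_k(U)\rho_l(U)$.

Fix $\omega\ne\omega_0$ in $\Omega$. Let $Q_\omega$ be the sum, over all starting states, of the laws of $(Y_t)$ under $\omega$. From any start the hidden chain enters a closed class. The frequencies of all words in $(Y_t)$ then converge almost surely to their probabilities under the stationary law of that class. By Lemma \ref{ident}, these limits differ from those under $\omega_0$ for some word. So $Q_\omega$ and $Q_{\omega_0}$ are mutually singular. For each $\eta>0$ there is therefore a set $V$ of words, all of some length $k$, with $Q_\omega(V)<\eta$ and $Q_{\omega_0}(V^c)<\eta$. The Cauchy--Schwarz inequality on $V$ and on $V^c$ gives $\rho_k(\{\omega\})\le2(|\X|\eta)^{1/2}$, which is less than $1$ for small $\eta$.

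By continuity, $\rho_k(U)<1$ for some neighborhood $U$ of $\omega$, and then $\rho_m(U)$ decays geometrically in $m$. The closure in $\Omega$ of $\{\Gamma:|\Gamma-\Gamma_0|\ge\varepsilon\}$ is compact and omits $\omega_0$, so finitely many such neighborhoods $U_i$ cover it. Hence $E_0R_m^{1/2}\le\sum_i\rho_m(U_i)$ is summable in $m$, and $R_m\to0$ almost surely.
\end{proof}

\section{The Log-likelihood at Complex Parameters}

\begin{lemma}\label{cone}
There are a ball $B\subset\mathbb C^5$ centered at $\Gamma_0$ and a constant $C$ with the following property. For every word $\bm y$ of any length $m\ge1$ and every $x\in\X$, the functions $f_\Gamma(\bm y)$ and $f_\Gamma(\bm y\mid x)$ have holomorphic logarithms on $B$, real at real points, and
\[
|\log f_\Gamma(\bm y)|\le Cm,\qquad |\log f_\Gamma(\bm y\mid x)-\log f_\Gamma(\bm y)|\le C .
\]
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the set of nonzero column vectors $\xi\in\mathbb C^{\X}$ with $\Re(\xi_x\bar\xi_{x'})\ge0$ for all $x,x'$. For $\xi\in\mathcal C$ and positive row vectors $r,r'$,
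\begin{equation}\label{key}
\Re\big(r\xi\cdot\overline{r'\xi}\big)=\sum_{x,x'}r_xr'_{x'}\Re(\xi_x\bar\xi_{x'})\ge\sum_xr_xr'_x|\xi_x|^2>0 .
\end{equation}
Let $r,r'$ range over the finite list consisting of $\nu$, the vectors $\nu M(y)$ and the rows of $M(y)$, where $y$ is a single graph. These are holomorphic near $\Gamma_0$ and positive at $\Gamma_0$. The unit vectors of $\mathcal C$ form a compact set. So the left side of \eqref{key} stays positive, for all $\xi\in\mathcal C$, on the closure of a small ball $B$ whose real points lie in $\Theta$.

This has two consequences on $B$. First, each $M(y)$ maps $\mathcal C$ into itself. Second, the ratios $r\xi/r'\xi$ stay in a compact subset of the open right half-plane, so their principal logarithms are bounded by a constant $C$. Since $\one\in\mathcal C$, all the vectors $\xi^k=M(y_{k+1})\cdots M(y_m)\one$ lie in $\mathcal C$. Now take principal logarithms of the factors in
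\[
f_\Gamma(\bm y)=\prod_{k=1}^m\frac{\nu M(y_k)\xi^k}{\nu\xi^k},\qquad
\frac{f_\Gamma(\bm y\mid x)}{f_\Gamma(\bm y)}=\frac{(M(y_1)\xi^1)_x}{\nu M(y_1)\xi^1}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{main}}

Put $Z_m=m^{-1/2}\nabla\ell_m(\Gamma_0)$ and $J_m=-m^{-1}\nabla^2\ell_m(\Gamma_0)$. By Lemma \ref{cone} and Cauchy's estimates, the second and third derivatives of $\ell_m/m$ are bounded near $\Gamma_0$, uniformly in $m$ and in the data.

\emph{Step 1: the observed information.} Fix a real $\Gamma\in B$. For two words $\bm y,\bm y'$, the ratio $f_\Gamma(\bm y\bm y')/f_\Gamma(\bm y)$ is a weighted average of the numbers $f_\Gamma(\bm y'\mid x)$. So Lemma \ref{cone} gives
\[
|\log f_\Gamma(\bm y\bm y')-\log f_\Gamma(\bm y)-\log f_\Gamma(\bm y')|\le C .
\]
Cut $(X_t,Y_t)$ into blocks of length $k$. The blocks form an irreducible finite Markov chain. By the strong law, almost surely all limit points of $\ell_m(\Gamma)/m$ lie within $C/k$ of $E_0\ell_k(\Gamma)/k$. As $k$ is arbitrary, $\ell_m(\Gamma)/m$ converges almost surely to a constant.

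Apply this on a countable dense set of real points. By Vitali's theorem, almost surely $\ell_m/m$ converges locally uniformly on $B$, with all derivatives, to a nonrandom function. In particular, $J_m$ converges almost surely to a constant matrix $J$.

\emph{Step 2: the score.} The identity $\sum_{\bm y}f_\Gamma(\bm y)=1$, summed over words of length $m$, holds for real $\Gamma$ and hence throughout $B$. Equivalently,
\begin{equation}\label{one}
E_0\exp\{\ell_m(\Gamma)-\ell_m(\Gamma_0)\}=1,\qquad\Gamma\in B .
\end{equation}
Differentiating this finite sum at $\Gamma_0$ gives $E_0Z_m=0$ and $\operatorname{Cov}(Z_m)=E_0J_m$. By bounded convergence, $\mathcal L_0$ exists and equals $J$. Now fix $h\in\mathbb R^5$ and put $\Gamma=\Gamma_0+ih/\sqrt m$ in \eqref{one}. Taylor's formula gives
\[
1=E_0\Big[e^{ih^\top Z_m}\exp\big\{\tfrac12h^\top J_mh+O(m^{-1/2})\big\}\Big],
\]
with a remainder that is uniform in the data. The first factor has modulus one. The second is bounded and tends almost surely to $e^{h^\top\mathcal L_0h/2}$. Hence $E_0e^{ih^\top Z_m}\to e^{-h^\top\mathcal L_0h/2}$, that is, $Z_m\xrightarrow{d}N(0,\mathcal L_0)$.

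\emph{Step 3: the estimator.} If $N=2$, the likelihood does not depend on $p$ or $q$, so (C3) forces $N\ge3$. By Lemma \ref{cons}, for each small $\varepsilon>0$, almost surely the likelihood outside the $\varepsilon$-ball about $\Gamma_0$ is eventually smaller than its value at $\Gamma_0$. So maximizers exist for large $m$, and $\hat\Gamma\to\Gamma_0$ almost surely. Since $\Theta$ is open, $\nabla\ell_m(\hat\Gamma)=0$. For large $m$ this reads
\[
Z_m=\bar J_m\,m^{1/2}(\hat\Gamma-\Gamma_0),\qquad
\bar J_m=-\frac1m\int_0^1\nabla^2\ell_m\big(\Gamma_0+s(\hat\Gamma-\Gamma_0)\big)\,ds .
\]
By Step 1, $\bar J_m\to\mathcal L_0$ almost surely. Step 2, (C3) and Slutsky's lemma now give $m^{1/2}(\hat\Gamma-\Gamma_0)\xrightarrow{d}N(0,\mathcal L_0^{-1})$.

Finally, $\log f_\Gamma(Y_{1:m}\mid x)-\ell_m(\Gamma)$ and its first two derivatives are bounded near $\Gamma_0$, uniformly in $m$, $x$ and the data, by Lemma \ref{cone} and Cauchy's estimates. Lemma \ref{cons} already covers every $x$. So Step 3 applies equally to the conditional likelihood. \qed

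\end{document}
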